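# Two Short Proofs of Identification in Lattice Ordered Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two results of Komarova and Matcham (2025) on dependence in lattice ordered response models. In the semiparametric model, the joint c.d.f. of the errors is an explicit supremum of observed probabilities. The proof uses only inclusions between events and needs less than the original argument does. Three examples show that conditions left implicit in the original statements cannot be omitted. In the probit model, one sign change identifies every correlation from any single covariate value. This argument uses no density, derivative or limit, and it needs none of the original rank, sign or exclusion conditions.

**Keywords:** Ordered response, lattice structure, identification, polychoric correlation

**JEL Classification:** C14, C31, C35

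## 1 Introduction

Surveys often record several ordered responses from the same person. The usual model cuts each of several latent variables at fixed thresholds. Each margin is then a univariate model, and the remaining question is whether the data reveal the dependence among the errors.

The margins are well understood. Index coefficients can be recovered by single-index arguments (Manski, 1988; Ichimura, 1993; Horowitz, 2009, Chapter 2), and threshold gaps by matching probabilities across categories (Klein and Sherman, 2002). Tracing out an error distribution by moving regressors is also a familiar idea; see Lewbel (2000) and, for several equations, Heckman and Navarro (2007).

Komarova and Matcham (2025), henceforth KM, give two results on dependence. Their Theorem 4, which they present as a core contribution, identifies the joint c.d.f. by recovering its level sets one dimension at a time. Their Theorem 6, which has their longest proof, identifies a probit correlation under any one of three covariate conditions, with a separate argument for each. We treat both.

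For the joint c.d.f., we replace level sets by a formula. The value $F(e)$ is the supremum of the observed probabilities of lower orthants with corner below $e$. The scope of this result needs some care. KM's Theorem 4 is printed without a conclusion, and we take its claim to be the one its proof reaches, that $F$ is identified. Under the most literal reading of the hypotheses, that claim is false (Section 3.2). We prove it under a condition weaker than the one KM's argument actually uses. We also give a corrected version of the marginal step, so none of their results is needed.

For the probit model, we prove KM's Theorem 6 in full and remove all of its covariate conditions. The key fact is that the bivariate normal c.d.f. $\Phi_2(a,b;\rho)$ is strictly increasing in $\rho$. Neither this fact nor its relevance to identification is new. See Plackett (1954) and Slepian (1962) for the former, and Almeida and Mouchart (2003), Cheng, Yang and Hsu (2025), and Dolgikh and Potanin (2026) for identification of latent correlations.

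The shortest earlier proof we know uses Plackett's identity $\partial_\rho\Phi_2=\varphi_2$. To establish it, one writes down the density $\varphi_2$, verifies $\partial_\rho\varphi_2=\partial_a\partial_b\varphi_2$, and differentiates under an improper integral. The endpoints $\rho=\pm1$ then require a limit. There are also geometric comparison arguments (Chartres, 1963; Das Gupta et al., 1972), which are closest in spirit to ours.

Our proof expands one product of two factors that have the same sign. It involves no calculus and no comparison of regions on a sphere. The device is the classical one behind Chebyshev's association inequality and Ginibre's (1970) duplicated variables. Writing a correlation as a cosine goes back to Sheppard (1899).

Section 2 sets up the model. Sections 3 and 4 state the semiparametric and parametric results, and Section 5 concludes. The three theorems are proved in the Appendix.

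## 2 Model formulation

There are $D\ge2$ responses. Response $Y_d$ has $M_d\ge2$ categories, labelled $1,\dots,M_d$.

**Definition 1 (Lattice model).** For each $d$ there are finite thresholds $\alpha^{(d)}_1<\dots<\alpha^{(d)}_{M_d-1}$ such that
$$
Y_d\le j\iff x_d\beta_d+\varepsilon_d\le\alpha^{(d)}_j,\qquad j=1,\dots,M_d-1 .
$$

Here $x_d$ is a row of $k_d$ covariates, and $x=(x_1,\dots,x_D)$ ranges over a set $\mathcal X$. The error vector $\varepsilon$ has c.d.f. $F$ with margins $F_d$. As in KM, the law of $Y$ given $x$ is treated as known for each $x\in\mathcal X$. A quantity is *identified* if all admissible structures that generate these laws give it the same value.

A *cut* is a vector $\mathbf j=(j_1,\dots,j_D)$ with $1\le j_d<M_d$. Write
$$
t_d=t_d(\mathbf j,x)=\alpha^{(d)}_{j_d}-x_d\beta_d,
\qquad
p_m(\mathbf j,x)=P(Y_1\le j_1,\dots,Y_m\le j_m\mid x).
$$
When $\varepsilon$ is independent of $x$,
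$$
p_m(\mathbf j,x)=P(\varepsilon_1\le t_1,\dots,\varepsilon_m\le t_m).\tag{1}
$$
Inequalities between vectors are coordinatewise.

## 3 Semiparametric specification

### 3.1 Identification

We begin with the margins.

**Assumption 1.** The vector $\varepsilon$ is independent of $x$, and the support of each $\varepsilon_d$ is an interval.

**Assumption 2.** For each $d$, the functions $\pi_j(x_d)=P(Y_d\le j\mid x_d)$, $1\le j<M_d$, satisfy the following.

1. The differences $x_d-x_d'$, taken over pairs with $\pi_j(x_d)=\pi_j(x_d')\in(0,1)$ for some $j$, span a space of dimension $k_d-1$.
2. For each $j\le M_d-2$, the functions $\pi_j$ and $\pi_{j+1}$ take a common value in $(0,1)$.
3. Every number in $(0,1)$ is a value of some $\pi_j$.

Scale is normalized by $|\beta_{d,1}|=1$. Location is normalized by fixing either one threshold or one value $F_d(e_0)=c_0\in(0,1)$.

**Theorem 1 (Indices and thresholds).** *Under Assumptions 1 and 2, all $\beta_d$ and all thresholds are identified.*

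Parts 2 and 3 and the normalizations come from KM's Theorems 1–3. In place of part 1, KM ask that $\pi_j\in(0,1)$ on a product $I\times Z$. Here $I$ is an open interval for the first covariate, and $Z$ spans the space of the other covariates.

That condition implies part 1 if $Z$ has an interior point, since any small move from that point can be offset within $I$. It also implies part 1 if $I$ is unbounded and $Z$ lies in no affine hyperplane, since then every move in $Z$ can be offset. DGP 3 below shows that some addition of this kind is needed.

We now turn to the joint distribution.

**Assumption 3.** There is a set $\mathcal J$ of cuts with two properties.

1. The values $p_1(\mathbf j,x)$, for $\mathbf j\in\mathcal J$ and $x\in\mathcal X$, are dense in $[0,1]$.
2. Suppose $\mathbf j\in\mathcal J$, $x\in\mathcal X$, $2\le m\le D$ and $0<p_{m-1}(\mathbf j,x)<1$. Then the values $p_m(\mathbf j,x')$, over $x'\in\mathcal X$ with $x'_k=x_k$ for all $k<m$, are dense in $[0,p_{m-1}(\mathbf j,x)]$.

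**Theorem 2 (Joint c.d.f.).** *Suppose $\varepsilon$ is independent of $x$ and Assumption 3 holds. Then for every $e\in\mathbb R^D$,*
$$
F(e)=\sup\{\,p_D(\mathbf j,x):\ \mathbf j\in\mathcal J,\ x\in\mathcal X,\ t(\mathbf j,x)\le e\,\},\tag{2}
$$
*with $\sup\emptyset=0$. Hence $F$ is identified whenever the coefficients and thresholds are, and in particular under Assumptions 1–3.*

KM's Theorem 4 likewise starts from identified coefficients and thresholds and from independence. Its condition (b) says that, for one cut $\mathbf j$, moving an exclusive covariate in equation $m$ gives $p_m$ infimum $0$ and supremum $p_{m-1}$. Their argument relies on two further properties.

- The probability $p_m$ takes every value between these bounds. This is used in their proof. It is automatic if the exclusive covariate ranges over an interval given the other covariates, because part 3 of Assumption 2 makes $F_m$ continuous.
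- At the same cut, $t_1$ covers the support of $\varepsilon_1$, so that $p_1$ covers $(0,1)$. This appears in the discussion before their theorem.

These properties give Assumption 3 with $\mathcal J=\{\mathbf j\}$. Theorem 2 therefore contains their result in the form they argue it, including the case of bounded supports. It also allows several cuts, dense rather than full ranges, and variation from any covariates in $x_m$. Formula (2) needs no continuity or convexity.

### 3.2 Why the literal hypotheses do not suffice

We give three bivariate data-generating processes (DGPs). Each satisfies the printed conditions of KM's Theorems 1–3 and conditions (a) and (b) of their Theorem 4. In none of them is $F$ identified. Errors are independent of covariates throughout.

The first two use a standard mass shift. Suppose that $t(\mathbf j,x)$ never enters an open square $Q$ on which the error density is at least $2c>0$. Add $c$ to the density on the lower-left and upper-right quarters of $Q$, and subtract $c$ on the other two. The change integrates to zero along every horizontal and vertical line. It therefore preserves the margins and the values of $F$ outside $Q$, and hence all observed probabilities. But it changes $F$ at the centre of $Q$.

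*DGP 1 (intermediate values are skipped).* Take binary responses, zero thresholds and independent standard normal errors. Let $z$ and $v$ be independent, with supports $\mathbb R$ and $\{|v|\ge2\}$. Put $x_1=z$ and $x_2=(v,z)$, with all coefficients equal to one.

Both indices cover $\mathbb R$, and letting $v\to\pm\infty$ gives condition (b). However, $|t_1-t_2|=|v|\ge2$, so $t$ never enters $Q=(-1,1)^2$.

*DGP 2 (the cut in (b) does not cover the first margin).* Give the first response thresholds $0$ and $1$, and the second the single threshold $0$. Let $z$ and $v$ be independent and uniform on $[-2,0]$, and let the two indices be $z$ and $v-z/2$. Let $\varepsilon$ be uniform on
$$
([0,2]\times[0,1])\ \cup\ ([2,3]\times[1,2]).
$$
At the two cuts, $t_1$ has ranges $[0,2]$ and $[1,3]$. These overlap and together cover the support of $\varepsilon_1$. Given $z$, the range of $t_2$ is $[z/2,\,2+z/2]$. This always contains $[0,1]$, and at $z=0$ it covers the support of $\varepsilon_2$.

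At the first cut, the event $\varepsilon_1\le t_1$ forces $\varepsilon_2\in[0,1]$ almost surely. So (b) holds, and every intermediate value is attained. However, $t_1>2$ requires $z<-1$, and then $t_2<3/2$. Thus $t$ never enters $Q=(5/2,3)\times(3/2,2)$.

*DGP 3 (a coefficient is not identified).* This adapts the familiar failure caused by non-overlapping index ranges (Horowitz, 2009, Chapter 2). Take binary responses and zero thresholds. Let $x_1=(v,z)$ be uniform on the polygonal path
$$
(0,0)\to(1,0)\to(0,1)\to(1,1).
$$
For every $\gamma>1$, the index $v+\gamma z$ increases strictly along the path. Let $\varepsilon_1=-(v'+\gamma z')$, where $(v',z')$ is an independent copy of $x_1$. Its support is $[-1-\gamma,0]$.

Then $P(Y_1=1\mid x_1)$ is the fraction of the path lying beyond $x_1$, whatever the value of $\gamma$. This probability covers $(0,1)$, and it lies in $(0,1)$ on the product $(0,1)\times\{0,1\}$. Add an independent second equation with a standard normal covariate, unit coefficient and standard normal error. Condition (b) holds. The observed law does not depend on $\gamma$, although $F$ does.

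## 4 Parametric specification

**Assumption 4 (Normal errors).** The vector $\varepsilon$ is independent of $x$ and jointly normal, with zero means, unit variances and correlations $\rho_{dd'}\in[-1,1]$.

**Theorem 3 (Correlations).** *Under Assumption 4, every $\rho_{dd'}$ is identified from the law of $(Y_d,Y_{d'})$ at any single $x\in\mathcal X$.*

KM's Theorem 6 obtains identification under a rank condition in both equations, together with one of three further conditions: a marginal probability equal to $1/2$, a sign pattern at three covariate values, or an excluded covariate. Theorem 3 covers all three cases at once. It also applies to singular correlation matrices and to models in which the $\beta_d$ are not identified.

The idea is to give the two errors a shared component. If it enters both with the same sign, they have the larger of two candidate correlations. If it enters with opposite signs, they have the smaller. Agreement of signs can only make it more likely that both errors fall below their thresholds.

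## 5 Conclusion

Both identification results reduce to elementary comparisons of events. An unrestricted joint c.d.f. is recovered by approximating each lower orthant from inside by observed ones, and this requires covariate variation in every direction that carries probability. A normal correlation is recovered from one $2\times2$ table and requires no covariate variation.

## Appendix

**Proof of Theorem 1.** Fix $d$ and drop it from $x_d$, $\beta_d$ and $\alpha^{(d)}_j$, so that $\pi_j(x)=F_d(\alpha_j-x\beta)$. Since the support of $\varepsilon_d$ is an interval, $F_d$ takes each value in $(0,1)$ at most once. Therefore
$$
\pi_j(x)=\pi_{j'}(x')\in(0,1)\quad\Longrightarrow\quad \alpha_j-\alpha_{j'}=(x-x')\beta.\tag{3}
$$
Taking $j'=j$ and using part 1 of Assumption 2 shows that $\beta$ is orthogonal to a known hyperplane. With $|\beta_1|=1$, this determines $\beta$ up to sign. By part 3 some $\pi_j$ is nonconstant, and $\pi_j(x)>\pi_j(x')$ forces $(x-x')\beta<0$. This fixes the sign.

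Part 2 and (3) now give every threshold gap. If one threshold is normalized, we are done. Otherwise, use part 3 to choose $j$ and $x$ with $\pi_j(x)=c_0$. Then $\alpha_j=e_0+x\beta$. $\blacksquare$

**Proof of Theorem 2.** By (1), each term in the supremum equals $F(t)\le F(e)$. So we may assume $F(e)>0$. Fix $0<\delta<F(e)/D$. Put $E=\{\varepsilon\le e\}$ and $A_m=\{\varepsilon_1\le t_1,\dots,\varepsilon_m\le t_m\}$, with $A_0$ the sure event. We choose $t_1,\dots,t_D$ in turn so that
$$
t_m<e_m,\qquad 0<P(A_m)<1,\qquad P(E\cap A_m)\ge F(e)-m\delta.\tag{4}
$$

At step $m$, let $B=A_{m-1}\cap\{\varepsilon_m\le e_m\}$. Since $E\cap A_{m-1}\subseteq B\subseteq A_{m-1}$,
$$
\delta<F(e)-(m-1)\delta\le P(B)\le P(A_{m-1}).
$$
By Assumption 3 and (1), we can therefore arrange that
$$
P(B)-\delta<P(A_m)<P(B).
$$
For $m=1$ we do this by choosing $\mathbf j\in\mathcal J$ and $x\in\mathcal X$. For $m>1$ we change $x$ within $\mathcal X$, keeping $\mathbf j$ and $x_1,\dots,x_{m-1}$ fixed.

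These bounds give $0<P(A_m)<1$. The upper bound forces $t_m<e_m$, so $A_m\subseteq B$. The lower bound then gives $P(B\setminus A_m)<\delta$. Since $E\cap A_{m-1}\subseteq B$, replacing $A_{m-1}$ by $A_m$ removes probability less than $\delta$ from $E\cap A_{m-1}$. This proves (4).

After step $D$ we have $t(\mathbf j,x)\le e$ and $p_D(\mathbf j,x)\ge F(e)-D\delta$. As $\delta$ is arbitrarily small, (2) follows.

Assumption 3 involves only observed probabilities, so (2) holds in every observationally equivalent structure. If the coefficients and thresholds are identified, its right side is the same in all of them. $\blacksquare$

**Proof of Theorem 3.** Fix $x$ and a cut. The numbers $a=t_d$ and $b=t_{d'}$ are known, since they are the standard normal quantiles of two observed marginal probabilities. The corresponding joint probability is $\Phi_2(a,b;\rho_{dd'})$. It thus suffices to show that $\Phi_2(a,b;\rho)>\Phi_2(a,b;\rho')$ whenever $-1\le\rho'<\rho\le1$.

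Let $\sigma=(\arccos\rho'+\arccos\rho)/2$ and $\tau=(\arccos\rho'-\arccos\rho)/2$. Both lie in $(0,\pi)$, so their sines are positive. Take independent standard normal variables $U$ and $V$, and set
$$
f_\pm=\mathbf 1\{U\cos\sigma\pm V\sin\sigma\le a\},\qquad
g_\pm=\mathbf 1\{U\cos\tau\pm V\sin\tau\le b\}.
$$
The linear forms in $f_\pm$ and $g_\pm$ are jointly normal with mean zero and variance one. Their correlation is $\cos(\sigma-\tau)=\rho$ when the signs agree, and $\cos(\sigma+\tau)=\rho'$ when they differ. Expanding the product gives
$$
\mathbb E\big[(f_--f_+)(g_--g_+)\big]=2\,\Phi_2(a,b;\rho)-2\,\Phi_2(a,b;\rho').\tag{5}
$$
Both factors are nonnegative when $V\ge0$ and nonpositive when $V\le0$, so the product is never negative. Both equal $1$ on the event
$$
|U|\le1,\qquad V\sin\sigma>1+|a|,\qquad V\sin\tau>1+|b|,
$$
which has positive probability. Hence (5) is strictly positive. $\blacksquare$
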